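# MULTIRATE INERTIAL ALGORITHMS FOR GENERALIZED EQUILIBRIA: EACH OPERATOR AT ITS OWN OPTIMAL COST

Claude

*Autonomous unpublished manuscript*

A system of generalized equilibria is a fixed point problem for a composition of averaged mappings. Assuming that a solution exists, we construct a deterministic inertial algorithm that reaches relative residual $\varepsilon$ while evaluating each factor $O(\varepsilon^{-\pi/(2\pi-2\vartheta)})$ times. Here $\vartheta\in[0,\pi/2]$ is a known bound on the asymmetry of that factor alone, and the constants depend only on the number of factors and their averagedness. In infinite dimension, no deterministic method improves any of these orders, even if all other factors are the identity. In particular, a general system of variational inequalities with inverse-strongly monotone operators and the usual step sizes needs only $O(\varepsilon^{-1/2})$ projections. For $m\ge16$ sets and $\varepsilon<1/5$, the deterministic complexity of computing a cycle of projections in infinite dimension has order $\min\{m/\varepsilon,\ m^{3/2}/\sqrt\varepsilon\}$. A viscosity version converges strongly with the same orders of cost.

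Keywords: inertial algorithm, generalized equilibria, cyclic projections, oracle complexity, viscosity approximation.

MSC2020: 47H05, 47H09, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. All bifunctions $\Psi:C\times C\to\mathbf R$ satisfy the usual conditions: (H1) $\Psi(x,x)=0$; (H2) $\Psi(x,y)+\Psi(y,x)\le0$; (H3) $\limsup_{t\downarrow0}\Psi(x+t(z-x),y)\le\Psi(x,y)$; (H4) $\Psi(x,\cdot)$ is convex and lower semicontinuous. For $r>0$, the resolvent $T_r^\Psi x$ is the unique $y\in C$ such that $r\Psi(y,z)+\langle z-y,y-x\rangle\ge0$ for all $z\in C$. It is firmly nonexpansive [13].

Let $\varphi_1,\varphi_2:\mathcal H\to\mathcal H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\mu_1\in(0,2\alpha)$, $\mu_2\in(0,2\beta)$. The system of generalized equilibrium problems (SGEP) of Ceng and Yao [10] asks for $(x^*,y^*)\in C\times C$ with

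$$\begin{cases}\Psi_1(x^*,x)+\langle\varphi_1y^*+\mu_1^{-1}(x^*-y^*),x-x^*\rangle\ge0,&\forall x\in C,\\ \Psi_2(y^*,y)+\langle\varphi_2x^*+\mu_2^{-1}(y^*-x^*),y-y^*\rangle\ge0,&\forall y\in C.\end{cases}\tag{1}$$

The case $\Psi_1=\Psi_2=0$ is the general system of variational inequalities (GSVI) of [9]. Solving (1) amounts to finding a fixed point of

$$G=T_{\mu_1}^{\Psi_1}(I-\mu_1\varphi_1)T_{\mu_2}^{\Psi_2}(I-\mu_2\varphi_2).\tag{2}$$

More generally, let $T=T_m\cdots T_1$ be a composition of averaged mappings with $\mathrm{Fix}(T)\ne\emptyset$. Given $x_0$, we seek $x$ such that

$$\|x-Tx\|\le\varepsilon\,\mathrm{dist}(x_0,\mathrm{Fix}(T)).\tag{3}$$

When the $T_i$ are projections, the fixed points of $T$ describe the cycles of the method of periodic projections.

Recently, Ceng, Yao and Yin [11] combined inertia, viscosity and the projection-saving subgradient extragradient step of [12] to solve (1) under further constraints. Their theorem gives strong convergence without a rate. This leaves open how much inertia can gain, and how many of the expensive resolvents and projections are needed.

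Halpern's iteration achieves (3) with $O(1/\varepsilon)$ evaluations of every factor [17], and this order is optimal for a general nonexpansive mapping [20]. We know of no better published bound for (1) or for cycles of three or more sets. Nesterov's method [19] does not apply directly, since such cycles have no variational characterization [6]. Lan and Ouyang [14] separate the evaluation counts for a *sum* of a smooth convex gradient and a monotone operator, but they project at every inner step. Lee, Ryu and Yun [15] also accelerate such sums. Rates governed by the shape of the spectrum are studied in [5], where the guarantees for nonlinear operators are local.

In this paper, we prove that the costs of the factors decouple. Each factor has an angle (Definition 2.1), assumed known, and one algorithm attains all of the following counts at once.

| Factor | Angle | Evaluations for (3) |
|---|---|---|
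| any resolvent or forward step in (2) | $\pi/2$ | $O(\varepsilon^{-1})$ |
| resolvent of a $q$-cyclically monotone bifunction | $\pi/q$ | $O(\varepsilon^{-q/(2q-2)})$ |
| projection, proximal mapping, averaged gradient step | $0$ | $O(\varepsilon^{-1/2})$ |

In infinite dimension, each order is already necessary for deterministic methods when that factor stands alone. For cycles of projections we also find the sharp dependence on $m$. We retain the upper-level contraction of [11], but not its additional split and pseudomonotone constraints.

The algorithm replaces each factor by an affine model and refreshes each model on its own clock. It draws on several earlier ideas:

- The skew structure of cycles appears in [2], and predicted evaluation points in [4].
- Multipliers and their factorization come from control theory [16, 23]. We obtain ours by an extension to the half-plane, in the spirit of [8].
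- The outer recursion combines recursive regularization [1] with the pattern of a multigrid W-cycle.
- The lower bounds use the resisting oracles of [18, 22] and Szegő's form of Markov's inequality [21].

## 2. Preliminaries

A mapping $T:\mathcal H\to\mathcal H$ is $\nu$-averaged, $0<\nu<1$, if $T=(1-\nu)I+\nu R$ with $R$ nonexpansive. In this case $g\mapsto(I-T)(w+g/2)$ is a $\nu$-contraction for every $w$. We denote its fixed point by $Bw$ and call $B$ the *Cayley transform* of $T$. The graph of $B$ consists of the pairs

$$w=\tfrac12(x+Tx),\qquad g=x-Tx\qquad(x\in\mathcal H).$$

For two such pairs, the standard inequality for averaged mappings reads

$$\langle g-g',w-w'\rangle=\tfrac12\|x-x'\|^2-\tfrac12\|Tx-Tx'\|^2\ge c\|g-g'\|^2,\qquad c:=\frac{1-\nu}{2\nu}.\tag{4}$$

In particular, $B$ is monotone and Lipschitz continuous.

**Definition 2.1.** An averaged mapping *has angle* $\vartheta\in[0,\pi/2]$ if, for every finite-dimensional subspace $E$, the Jacobian $J$ of $P_EB|_E$ satisfies almost everywhere

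$$\cos\vartheta\,|\langle Ja,b\rangle-\langle Jb,a\rangle|\le\sin\vartheta\,(\langle Ja,a\rangle+\langle Jb,b\rangle),\quad\forall a,b\in E.\tag{5}$$

A mapping with angle $\vartheta$ also has every larger angle, and every averaged mapping has angle $\pi/2$.

A bifunction is *$q$-cyclically monotone* if $\sum_{j=1}^q\Psi(y_j,y_{j+1})\le0$ whenever $y_{q+1}=y_1$. Thus (H2) is the case $q=2$. We write $q=\infty$ if the property holds for all $q$. The next lemma rests on an observation going back to Asplund [3].

**Lemma 2.1.** *(i) If $\Psi$ is $q$-cyclically monotone, $2\le q\le\infty$, then $T_r^\Psi$ is $\frac12$-averaged and has angle $\pi/q$. Projections and proximal mappings have angle $0$.*

*(ii) If $\varphi$ is $\alpha$-inverse-strongly monotone and $0<\mu<2\alpha$, then $I-\mu\varphi$ is $\frac{\mu}{2\alpha}$-averaged. It has angle $0$ if $\varphi$ is a gradient.*

*Proof.* The averagedness statements are standard. Suppose that $q\ge3$ and that every closed $q$-cycle satisfies

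$$\textstyle\sum_j\langle Bw_j,w_{j+1}-w_j\rangle\le0.\tag{6}$$

At a point $w$ where $P_EB|_E$ is differentiable, take $w_j=w+t(a\cos\frac{2\pi j}q\pm b\sin\frac{2\pi j}q)$. Dividing by $t^2$ and letting $t\to0$ gives

$$\sin\tfrac{2\pi}q\,|\langle Ja,b\rangle-\langle Jb,a\rangle|\le(1-\cos\tfrac{2\pi}q)(\langle Ja,a\rangle+\langle Jb,b\rangle).$$

This is (5) with $\vartheta=\pi/q$, so it remains to check (6). Put $V=\sum_j\|g_{j+1}-g_j\|^2=-2\sum_j\langle g_j,g_{j+1}-g_j\rangle$.

In (i), let $y_j=T_r^\Psi x_j$. Then $w_j=y_j+g_j/2$ and $\langle g_j,y_{j+1}-y_j\rangle\le r\Psi(y_j,y_{j+1})$. Hence the sum in (6) is at most $-V/4$. For proximal mappings, use the subgradient inequality instead.

In (ii), let $\varphi=\nabla\psi$ and add the inequalities

$$\psi(x_{j+1})\ge\psi(x_j)+\langle\varphi x_j,x_{j+1}-x_j\rangle+\tfrac\alpha2\|\varphi x_{j+1}-\varphi x_j\|^2.$$

Since $g_j=\mu\varphi x_j$ and $w_j=x_j-g_j/2$, the sum in (6) is at most $(\frac14-\frac\alpha{2\mu})V\le0$. □

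For a nonexpansive $T$, $\tau>0$ and $h\in\mathcal H$, put

$$F_{\tau,h}x=x-Tx+\tau(x-h).$$

This operator is $\tau$-strongly monotone. It has a unique zero $p(\tau,h)$, which is nonexpansive in $h$. We also use the following fact, valid for monotone $F$ and $s>0$:

$$Fp=0,\quad Fp'+s(p'-u)=0\quad\Longrightarrow\quad\|u-p'\|\le\|u-p\|.\tag{7}$$

It follows from $\langle u-p',p'-p\rangle\ge0$.

**Lemma 2.2** ([7])**.** *If $T$ is nonexpansive and $\mathrm{Fix}(T)\ne\emptyset$, then $p(\tau,h)\to P_{\mathrm{Fix}(T)}h$ strongly as $\tau\downarrow0$.*

**Lemma 2.3** ([17])**.** *Under the same assumptions, the iterates $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$ satisfy $\|x_n-Tx_n\|\le\frac2{n+1}\mathrm{dist}(x_0,\mathrm{Fix}(T))$.*

For $\sigma>0$, let $\ell^2_\sigma$ be the space of sequences $(e_k)_{k\in\mathbf Z}$ in $\mathcal H$ with $\|e\|_\sigma^2=\sum_k\mathrm e^{2\sigma k}\|e_k\|^2<\infty$. We write $(\Delta e)_k=e_k-e_{k-1}$ and $\hat e(\omega)=\sum_k\mathrm e^{(\sigma-\mathrm i\omega)k}e_k$. Complexified inner products are linear in the first argument.

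## 3. Main results

We work with $T=T_m\cdots T_1$ under the following conditions.

(C1): Each $T_i$ is $\nu$-averaged and has angle $\vartheta_i$, where $\nu$ and $\vartheta_i$ are known. We put $\gamma_i=2-2\vartheta_i/\pi\in[1,2]$.

(C2): $\rho_1,\dots,\rho_m$ are positive weights with sum $1$, for instance $\rho_i=1/m$.

(C3): $\mathrm{Fix}(T)\ne\emptyset$.

We first define the inertial coefficients. For $\vartheta\in[0,\pi/2]$ and $\sigma\in(0,1]$, set

$$\Lambda(\xi)=\sqrt{\sigma^2+\xi^2\sin^2\vartheta}+\mathrm i\xi\cos\vartheta,\qquad D(\omega)=|1-\mathrm e^{\sigma-\mathrm i\omega}|,$$

$$M(\omega)=D(\omega)^2\Big(1+\sum_{\xi\in\omega+2\pi\mathbf Z}\frac{\Lambda(\xi)}{(\sigma^2+\xi^2)(1+\Lambda(\xi))}\Big).\tag{8}$$

The function $M$ is periodic and $C^1$, with $M(-\omega)=\overline{M(\omega)}$ and $\mathrm{Re}\,M\ge D^2>0$. Hence $\log M(\omega)=\sum_{l\in\mathbf Z}b_l\mathrm e^{-\mathrm il\omega}$ with real, absolutely summable $b_l$. Define

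$$K(z)=\sum_{l\ge0}K_lz^l=\exp\sum_{l\ge1}b_l\mathrm e^{-\sigma l}(1-z^l),\qquad U(z)=\sum_{l\ge0}U_lz^l=\exp\sum_{l\ge1}b_{-l}\mathrm e^{-\sigma l}(z^l-1),$$

and $M_*=\exp\sum_{l\in\mathbf Z}b_l\mathrm e^{-\sigma|l|}$. Then $\sum_l(|K_l|+|U_l|)\mathrm e^{\sigma l}<\infty$, and

$$K(1)=U(1)=1,\qquad M(\omega)K(\mathrm e^{\sigma-\mathrm i\omega})=M_*\,\overline{U(\mathrm e^{\sigma-\mathrm i\omega})}.\tag{9}$$

Let $\Gamma$ be the absolute constant of Lemma 3.1 below, and put $\Gamma_1=\mathrm e^{14}\Gamma^3/c$. Fix an integer $L\ge1$ with $\nu^{L-1}/(1-\nu)\le c/(2\Gamma)$. All *means* below are taken with respect to $\mathrm e^{2t}dt$.

**Algorithm 3.1.** *Let $\tau\in(0,1)$ and $h,u\in\mathcal H$. For each $i$, put*

$$n_i=\big\lceil(4\Gamma_1/(\rho_i\tau))^{1/\gamma_i}\big\rceil,\qquad\sigma_i=1/n_i,\qquad\lambda_i=\Gamma_1\sigma_i^{\gamma_i-1}.$$

*Let $K^i,U^i$ be the coefficients for $(\vartheta_i,\sigma_i)$.*

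*Step 1. Compute $u^0=u$ and $u^i=T_iu^{i-1}$. For all $k<0$, set $z_k^i=\frac12(u^{i-1}+u^i)$ and $g_k^i=u^{i-1}-u^i$.*

*Step 2. Let a clock $t$ run through $[0,7)$. Whenever $t=k\sigma_i$, refresh the $i$th factor as follows. Form*

$$y_k^i=K_0^iz_{k-1}^i+\sum_{l\ge1}K_l^iz_{k-l}^i.$$

*Starting from $g_{k-1}^i$, apply $g\mapsto(I-T_i)(y_k^i+g/2)$ exactly $L$ times, and call the result $g_k^i$. Until the next refresh, model $T_i$ by the affine mapping $S_i:x\mapsto x'$ defined by*

$$x-x'=\sum_{l\ge0}U_l^ig_{k-l}^i+\lambda_i\mathrm e^{-2\sigma_ik}\Big(\frac{x+x'}2-z_{k-1}^i\Big).\tag{10}$$

*Step 3. With the models in force at time $t$, solve*

$$x^i(t)=S_ix^{i-1}(t)\quad(1\le i\le m),\qquad x^m(t)=x^0(t)+\tau(x^0(t)-h).\tag{11}$$

*When the interval $[k\sigma_i,(k+1)\sigma_i)$ ends, let $z_k^i$ be the mean of $\frac12(x^{i-1}(t)+x^i(t))$ over it.*

*Step 4. Return the mean $\mathcal I_{\tau,h}(u)$ of $x^0(t)$ over $[0,7)$.*

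**Remark 3.1.** The linear part of $S_i$ is a scalar of modulus less than $1$. So (11) has a unique, explicit solution, which changes only at the finitely many refresh times. The infinite sums reduce to finite ones by (9), because the past is constant. The factor $T_i$ is evaluated $1+7Ln_i$ times.

**Algorithm 3.2.** *Define $\mathcal S_{\tau,h}(u)$ recursively.*

*Step 1. If $\tau\ge1$, apply $x\mapsto(Tx+\tau h)/(1+\tau)$ three times to $u$ and return the result.*

*Step 2. If $\tau<1$, put $\mathcal R(v)=\mathcal S_{8\tau,(h+7v)/8}(v)$ and return $\mathcal R(\mathcal I_{\tau,h}(\mathcal R(u)))$.*

**Lemma 3.1.** *There is an absolute constant $\Gamma$ such that, with $\gamma=2-2\vartheta/\pi$,*

$$|M|\le\Gamma D,\qquad K_0^2/M_*\le\Gamma\sigma^{\gamma-1}.$$

*Proof.* Let $0\le\omega\le\pi$, $s=\sqrt{\sigma^2+\omega^2}$ and $\phi=\pi/2-\vartheta$. All implied constants are absolute. We have

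$$D\asymp s,\qquad D^2=s^2(1+O(s)),\qquad|\Lambda(\omega)|=s,\qquad\Lambda(\omega)=s\mathrm e^{\mathrm i\phi}+O(\sigma).$$

In (8), the term $\xi=\omega$ contributes $\Lambda(\omega)+O(s^2)$. Since $|\Lambda/(1+\Lambda)|\le1$, the remaining terms contribute $O(s^2)$. Thus $M=s\mathrm e^{\mathrm i\phi}+O(\sigma+s^2)$. This proves the first bound and, as $\mathrm{Re}\,M>0$, gives

$$\arg M(\omega)=\phi+O(s+\sigma/s).$$

Next, $b_0\ge\frac1{2\pi}\int_{-\pi}^\pi\log D^2\,d\omega=2\sigma>0$ and $\arg M=-\sum_{l\ge1}(b_l-b_{-l})\sin l\omega$. Moreover,

$$\sum_{l\ge1}\mathrm e^{-\sigma l}\sin l\omega=\frac{\mathrm e^\sigma\sin\omega}{D^2}=(\log D)'=O(1/s).$$

Consequently,

$$\log\frac{K_0^2}{M_*}=\sum_{l\ge1}(b_l-b_{-l})\mathrm e^{-\sigma l}-b_0\le-\frac2\pi\int_0^\pi\arg M\,(\log D)'\,d\omega=\frac{2\phi}\pi\log\sigma+O(1).$$

The last step uses $D(\pi)/D(0)\asymp1/\sigma$ and $\int_0^\pi(1+\sigma/s^2)\,d\omega=O(1)$. Finally, $2\phi/\pi=\gamma-1$. □

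For $e,r\in\ell^2_\sigma$, define the real bilinear form

$$[e,r]=\frac1{2\pi}\int_{-\pi}^\pi M(\omega)\langle\hat e(\omega),\hat r(\omega)\rangle\,d\omega.$$

Parseval's identity, Lemma 3.1 and (9) give

$$|[e,r]|\le\Gamma\|e\|_\sigma\|\Delta r\|_\sigma,\qquad[K*e,r]=M_*\sum_k\mathrm e^{2\sigma k}\langle e_k,(U*r)_k\rangle.\tag{12}$$

**Lemma 3.2.** *Let $B$ be the Cayley transform of a $\nu$-averaged mapping with angle $\vartheta$. Let $w^*\in\mathcal H$, $e\in\ell^2_\sigma$ and $r_k=B(w^*+e_k)-Bw^*$. Then $[e,r]\ge c\|\Delta r\|_\sigma^2$.*

*Proof.* The term $1$ in (8) contributes $\sum_k\mathrm e^{2\sigma k}\langle\Delta e_k,\Delta r_k\rangle$, which is at least $c\|\Delta r\|_\sigma^2$ by (4). We show that the series contributes a nonnegative amount.

By continuity, we may assume that $\vartheta>0$ and that $e$ has finite support. We then compress $B$ to a finite-dimensional subspace containing $w^*$ and all $e_k$. Mollification preserves monotonicity, the Lipschitz bound and (5), so we may take $B$ smooth. After translations, $w^*=0$ and $B0=0$.

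Let $E(\xi)$ be the Fourier transform of $t\mapsto\mathrm e^{\sigma t}e_{\lfloor t\rfloor}$, that is,

$$E(\xi)=\frac{\mathrm e^{\sigma-\mathrm i\xi}-1}{\sigma-\mathrm i\xi}\,\hat e(\xi).$$

Put $\kappa(\xi)=(\sigma\cos\vartheta+\mathrm{Re}\,\Lambda(\xi))/\sin\vartheta$. For $y\ge0$, define $X(t,y)$ by requiring $\mathrm e^{\sigma t}X(t,y)$ to have Fourier transform $\mathrm e^{-\kappa y}E/(1+\Lambda)$. Set

$$Y=\sin\vartheta\,X_t+\cos\vartheta\,X_y,\qquad Z=\cos\vartheta\,X_t-\sin\vartheta\,X_y.$$

On these weighted transforms, $\partial_t$ and $\partial_y$ act as $\mathrm i\xi-\sigma$ and $-\kappa$. The identities

$$\sin\vartheta\,(\kappa^2-\xi^2-\sigma^2)=2\sigma\kappa\cos\vartheta,\qquad(\mathrm i\xi-\sigma)\cos\vartheta+\kappa\sin\vartheta=\Lambda$$

therefore yield

$$Z_y=Y_t+2\sigma Y,\qquad X(t,0)+Z(t,0)=e_{\lfloor t\rfloor}.\tag{13}$$

Consider $\Phi(y)=\int_{\mathbf R}\mathrm e^{2\sigma t}\langle BX,Z\rangle\,dt$. Since $\kappa\ge\max\{\sigma,|\xi|\}$, for $y>0$ the function $X$ and all its derivatives lie in $L^2(\mathrm e^{2\sigma t}dt)$. Also, $\Phi$ is continuous on $[0,\infty)$ and tends to $0$ at infinity. Let $J$ be the Jacobian of $B$ at $X$. By (13), integration by parts and (5),

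$$\begin{aligned}-\Phi'(y)&=\int\mathrm e^{2\sigma t}\big(\langle JX_t,Y\rangle-\langle JX_y,Z\rangle\big)dt\\&=\int\mathrm e^{2\sigma t}\Big(\sin\vartheta\,\big(\langle JX_t,X_t\rangle+\langle JX_y,X_y\rangle\big)+\cos\vartheta\,\big(\langle JX_t,X_y\rangle-\langle JX_y,X_t\rangle\big)\Big)dt\ge0.\end{aligned}$$

Hence $\Phi(0)\ge0$. At $y=0$, monotonicity and (13) give $\langle r_{\lfloor t\rfloor}-BX,Z\rangle\ge0$. By Plancherel's theorem,

$$0\le\int_{\mathbf R}\mathrm e^{2\sigma t}\langle Z(t,0),r_{\lfloor t\rfloor}\rangle\,dt=\frac1{2\pi}\int_{\mathbf R}\frac{D(\xi)^2}{\sigma^2+\xi^2}\,\frac{\Lambda(\xi)}{1+\Lambda(\xi)}\langle\hat e(\xi),\hat r(\xi)\rangle\,d\xi.$$

After periodization, this is the contribution of the series in (8). □

The next lemma decouples the factors. Each model is monotone on average, up to an initial error, however the other models move its input.

**Lemma 3.3.** *In Algorithm 3.1, fix $i$ and put $z(t)=\frac12(x^{i-1}(t)+x^i(t))$ and $v(t)=x^{i-1}(t)-x^i(t)$. Every pair $(w^*,g^*)$ in the graph of the Cayley transform $B$ of $T_i$ satisfies*

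$$\int_0^7\mathrm e^{2t}\langle v(t)-g^*,z(t)-w^*\rangle\,dt\ge-\frac12\langle g_{-1}^i-g^*,z_{-1}^i-w^*\rangle-\frac{\rho_i\tau}2\|z_{-1}^i-w^*\|^2.\tag{14}$$

*Proof.* We drop the index $i$ and put $N=7n$. For $0\le k<N$, let $g'$ be the iterate preceding $g_k$ in Step 2. Then $g_k=Bw_k$ with $w_k=y_k+(g'-g_k)/2$. The contraction property gives

$$\|w_k-y_k\|\le\nu^{L-1}\|g_{k-1}-By_k\|,\qquad\|g_k-g_{k-1}\|\ge(1-\nu)\|g_{k-1}-By_k\|.$$

By the choice of $L$,

$$\|w_k-y_k\|\le\frac c{2\Gamma}\|g_k-g_{k-1}\|.\tag{15}$$

Put $\zeta_k=z_k-w^*$ for $k<N$ and $\zeta_k=0$ for $k\ge N$. Put $d_k=w_k-y_k-K_0\Delta\zeta_k$ for $0\le k<N$ and $d_k=0$ otherwise. Define

$$e=K*\zeta+d\in\ell^2_\sigma,\qquad r_k=B(w^*+e_k)-g^*.$$

Since $K(1)=1$, we have $w^*+e_k=z_{-1}$ for $k<0$ and $w^*+e_k=w_k$ for $0\le k<N$. Thus $r_k=g_k-g^*$ for all $k<N$.

Let $V^2=\sum_{k=0}^{N-1}\|\Delta\zeta_k\|^2$. By (15), $\|d\|_\sigma\le\frac c{2\Gamma}\|\Delta r\|_\sigma+\mathrm e^7K_0V$. Lemma 3.2 and (12) now give

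$$[K*\zeta,r]=[e,r]-[d,r]\ge\frac c2\|\Delta r\|_\sigma^2-\Gamma\mathrm e^7K_0V\|\Delta r\|_\sigma\ge-\frac{\Gamma^2\mathrm e^{14}K_0^2}{2c}V^2.$$

Dividing by $M_*$ and using (12) and Lemma 3.1, we obtain

$$\sum_{k<N}\mathrm e^{2\sigma k}\langle\zeta_k,(U*r)_k\rangle\ge-\frac\lambda2V^2.\tag{16}$$

Put $a=(\mathrm e^{2\sigma}-1)/2\le4\sigma$. The interval $[k\sigma,(k+1)\sigma)$ has mass $a\mathrm e^{2\sigma k}$. By (10) and Jensen's inequality, the left side of (14) is at least

$$a\sum_{k=0}^{N-1}\mathrm e^{2\sigma k}\langle(U*r)_k,\zeta_k\rangle+a\lambda\sum_{k=0}^{N-1}\langle\Delta\zeta_k,\zeta_k\rangle.$$

The terms of (16) with $k<0$ add up to $\frac1{2a}\langle r_{-1},\zeta_{-1}\rangle$. So the first expression is at least $-\frac12\langle r_{-1},\zeta_{-1}\rangle-\frac{a\lambda}2V^2$. By telescoping, the second is at least $\frac{a\lambda}2(V^2-\|\zeta_{-1}\|^2)$. Since $a\lambda\le4\Gamma_1\sigma^\gamma\le\rho\tau$, (14) follows. □

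**Lemma 3.4.** *For $0<\tau<1$, $\ \|\mathcal I_{\tau,h}(u)-p(\tau,h)\|\le\|F_{\tau,h}u\|/(450\tau)$.*

*Proof.* Write $p=p^0=p(\tau,h)$ and $p^i=T_ip^{i-1}$. Apply (14) with $w^*=\frac12(p^{i-1}+p^i)$ and $g^*=p^{i-1}-p^i$, and sum over $i$.

Since $p^m=p+\tau(p-h)$, by (11) the inner products on the left telescope to

$$\tfrac12\|x^0-p\|^2-\tfrac12\|x^m-p^m\|^2=\tfrac12\big(1-(1+\tau)^2\big)\|x^0-p\|^2\le-\tau\|x^0-p\|^2.$$

Those on the right telescope to

$$\tfrac12\|u-p\|^2-\tfrac12\|Tu-Tp\|^2\le\langle(I-T)u-(I-T)p,u-p\rangle.$$

Also $\|z_{-1}^i-w^*\|\le\|u-p\|$ by nonexpansiveness. Using (C2) and strong monotonicity, we get

$$\tau\int_0^7\mathrm e^{2t}\|x^0(t)-p\|^2dt\le\frac12\langle F_{\tau,h}u,u-p\rangle\le\frac{\|F_{\tau,h}u\|^2}{2\tau}.$$

The claim follows from Jensen's inequality and $\mathrm e^{14}-1>450^2$. □

**Lemma 3.5.** *Let $p=p(\tau,h)$ and $u^+=\mathcal S_{\tau,h}(u)$. Then*

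$$\|F_{\tau,h}u^+\|\le\tfrac\tau2\|u-p\|,\qquad\|u^+-p\|\le\tfrac12\|u-p\|.\tag{17}$$

*For $\tau<8$, computing $u^+$ takes at most $A_\nu(\rho_i\tau)^{-1/\gamma_i}$ evaluations of $T_i$, where $A_\nu$ depends only on $\nu$.*

*Proof.* The second inequality follows from the first. If $\tau\ge1$, the three iterations divide the distance to $p$ by at least $8$, and $F_{\tau,h}$ is $3\tau$-Lipschitz. This gives (17).

Let $\tau<1$ and assume (17) for $8\tau$. Observe that

$$F_{8\tau,(h+7v)/8}\,x=F_{\tau,h}x+7\tau(x-v).$$

By (7), its zero $p'$ satisfies $\|v-p'\|\le\|v-p\|$. Therefore

$$\|F_{\tau,h}\mathcal R(v)\|\le4\tau\|v-p'\|+7\tau\cdot\tfrac32\|v-p'\|\le15\tau\|v-p\|.$$

Applying this bound, then Lemma 3.4, then this bound again, we obtain

$$\|F_{\tau,h}u^+\|\le\frac{15\tau\cdot15\tau}{450\tau}\|u-p\|=\frac\tau2\|u-p\|.$$

Let $N_i(\tau)$ count the evaluations of $T_i$. For $\tau\ge1$, $N_i(\tau)=3$. For $\tau<1$, Remark 3.1 gives

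$$N_i(\tau)\le2N_i(8\tau)+A(\rho_i\tau)^{-1/\gamma_i},$$

where $A$ depends only on $\nu$. Since $2\cdot8^{-1/\gamma_i}\le2^{-1/2}<3/4$, induction proves the bound with $A_\nu=\max\{24,4A\}$. □

**Theorem 3.1.** *Assume (C1)–(C3) and let $0<\varepsilon\le1$. Then $x=\mathcal S_{\varepsilon/2,x_0}(x_0)$ satisfies (3). Simultaneously for all $i$, its computation uses at most*

$$2A_\nu\,(\rho_i\varepsilon)^{-\pi/(2\pi-2\vartheta_i)}$$

*evaluations of $T_i$.*

*Proof.* Put $\tau=\varepsilon/2$ and $p=p(\tau,x_0)$. By (7) with $F=I-T$, we have $\|x_0-p\|\le\mathrm{dist}(x_0,\mathrm{Fix}(T))$. By (17),

$$\|x-Tx\|\le\|F_{\tau,x_0}x\|+\tau\|x-x_0\|\le2\tau\|x_0-p\|.$$

The counts come from Lemma 3.5. □

**Theorem 3.2.** *Assume (C1)–(C3). Let $f:\mathcal H\to\mathcal H$ be a $\delta$-contraction, and choose an integer $\ell$ with $\delta+2^{1-\ell}<1$. Obtain $x_{j+1}$ by applying $\mathcal S_{2^{-j},f(x_j)}$ to $x_j$ exactly $\ell$ times. Then $\{x_j\}$ converges strongly to the unique $z^*$ with $z^*=P_{\mathrm{Fix}(T)}f(z^*)$. Moreover, $\|x_j-Tx_j\|=O(2^{-j})$, and computing $x_j$ takes $O(2^{j/\gamma_i})$ evaluations of $T_i$ in total.*

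*Proof.* Put $p_j=p(2^{-j},f(x_j))$. By Lemma 2.2,

$$\|p_j-z^*\|\le\delta\|x_j-z^*\|+\|p(2^{-j},f(z^*))-z^*\|=\delta\|x_j-z^*\|+o(1).$$

By (17), $\|x_{j+1}-p_j\|\le2^{-\ell}\|x_j-p_j\|$. Hence

$$\|x_{j+1}-z^*\|\le(\delta+2^{1-\ell})\|x_j-z^*\|+o(1),$$

and so $x_j\to z^*$. Again by (17),

$$\|x_{j+1}-Tx_{j+1}\|\le2^{-j}\big(\|x_j-p_j\|+\|x_{j+1}-f(x_j)\|\big)=O(2^{-j}).$$

The counts follow by summing the geometric series given by Lemma 3.5. □

We turn to lower bounds. A *deterministic algorithm* chooses each index, each evaluation point and its output as arbitrary functions of the previous answers. By translation, we take $x_0=0$.

**Theorem 3.3.** *Let $\dim\mathcal H=\infty$, $\vartheta\in[0,\pi/2]$ and $\gamma=2-2\vartheta/\pi$. Suppose that a deterministic algorithm evaluates $T_i$ at most $N$ times, and let all other factors be the identity. Then there is a $\frac12$-averaged $T_i$ with angle $\vartheta$ such that $\mathrm{dist}(0,\mathrm{Fix}(T))=1$ and the output $x$ satisfies*

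$$\|x-Tx\|\ge\tfrac17(2N+2)^{-\gamma}.$$

*If $\vartheta=\pi/q$ with $2\le q\le\infty$, then $T_i$ can be taken to be the resolvent of a $q$-cyclically monotone bifunction on $\mathcal H$.*

*Proof.* Put $n=N+1$ and $\mathcal L=\{\lambda/(1+\lambda):\lambda\ne0,\ |\arg\lambda|\le\vartheta\}$. The function $\zeta(z)=(z/(z-1))^{1/\gamma}$ maps the exterior of $\overline{\mathcal L}$ conformally onto the right half-plane, with $\zeta(\infty)=1$. By the maximum principle, every polynomial $P$ of degree at most $n$ satisfies

$$|P(z)|\le\Big|\frac{1+\zeta(z)}{1-\zeta(z)}\Big|^n\sup_{\mathcal L}|P|\qquad(z\notin\overline{\mathcal L}).$$

If moreover $|z|\le\frac12(2n)^{-\gamma}$, then $|\zeta(z)|\le1/(2n)$, so the first factor is at most $3$. Cauchy's estimate gives

$$|P'(0)|\le6(2n)^\gamma\sup_{\mathcal L}|P|.$$

By the bipolar theorem in finite dimension, there are $z_1,\dots,z_d\in\mathcal L$ and $c_j\in\mathbf C$ with $\sum_j|c_j|\le7(2n)^\gamma$ and $P'(0)=\sum_jc_jP(z_j)$ for all such $P$.

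Regard $E=\mathbf C^d$ as a real Euclidean space. Put $A=\mathrm{diag}(z_j)$, and let $p$ be the unit vector with entries $p_j=(|c_j|/\sum_l|c_l|)^{1/2}$. Then

$$\|P(A)p\|\ge\sum_jp_j^2|P(z_j)|\ge\tfrac17(2n)^{-\gamma}|P'(0)|.\tag{18}$$

We take $T_ix=x-QA(Q^*x-p)$, where the linear isometry $Q:E\to\mathcal H$ is built during the run. Let $E_0=\{0\}$ and $E_k=\mathrm{span}_{\mathbf R}\{Ap,\dots,A^kp\}$. When the $k$th query $x$ arrives, $Q$ has been defined on $E_{k-1}$. We require from then on that $Q(E\ominus E_{k-1})\perp x$, and extend $Q$ to $E_k$ subject to all such requirements. This is possible because $\dim\mathcal H=\infty$. Then $Q^*x\in E_{k-1}$, and the answer is determined.

Treat the output $x$ as one more query, and then complete $Q$. We get $A(Q^*x-p)=P(A)p$ with $\deg P\le n$ and $P'(0)=-1$, so (18) gives the residual bound. Since $A$ is invertible, $\mathrm{Fix}(T)=\{x:Q^*x=p\}$ has distance $1$ from the origin.

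Finally, write $z_j=\lambda_j/(1+\lambda_j)$ and $W=Q\,\mathrm{diag}(\lambda_j)Q^*$. Then $T_i=T_r^\Psi$ for

$$\Psi(x,y)=r^{-1}\langle W(x-Qp),y-x\rangle.$$

Its Cayley transform has linear part $Q\,\mathrm{diag}(2\lambda_j/(2+\lambda_j))Q^*$, which satisfies (5). Let $\vartheta\le\pi/q$ with $q$ finite. Then $\mathrm{Re}(\lambda_j(1-\chi))\ge0$ for every $q$th root of unity $\chi$. The discrete Fourier transform along a cycle now shows that $\Psi$ is $q$-cyclically monotone. □

**Corollary 3.1.** *Suppose that the SGEP (1) has a solution, and that $\Psi_i$ is known to be $q_i$-cyclically monotone, $2\le q_i\le\infty$. Then (3) is achieved for $T=G$ with*

- *$O(\varepsilon^{-1/(2-2/q_i)})$ evaluations of $T_{\mu_i}^{\Psi_i}$, and*
- *$O(\varepsilon^{-1})$ evaluations of $\varphi_i$, or $O(\varepsilon^{-1/2})$ if $\varphi_i$ is known to be a gradient.*

*The constants depend only on $\mu_1/\alpha$ and $\mu_2/\beta$. If $\dim\mathcal H=\infty$, no deterministic algorithm improves any of these four orders over the corresponding class.*

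*Proof.* The upper bounds follow from Lemma 2.1 and Theorem 3.1. For the lower bounds, take $C=\mathcal H$ and set three of the four data equal to zero. Theorem 3.3 covers the bifunctions. For $\varphi_1$, take $\varphi_1=\alpha^{-1}(I-\widetilde T)$, where $\widetilde T$ is the mapping of Theorem 3.3 for $\vartheta=\pi/2$ or $\vartheta=0$. This operator is $\alpha$-inverse-strongly monotone, it is a gradient when $\vartheta=0$, and $I-G=(\mu_1/\alpha)(I-\widetilde T)$. The same argument applies to $\varphi_2$. □

**Remark 3.2.** The zero bifunction has $q=\infty$. Hence every solvable GSVI is solved to accuracy (3) with $O(\varepsilon^{-1/2})$ projections and $O(\varepsilon^{-1})$ operator evaluations, with no symmetry assumption on $\varphi_1,\varphi_2$. The same holds for one variational inequality with an inverse-strongly monotone operator, where $T=P_C(I-\mu_1\varphi_1)$.

**Theorem 3.4.** *Let $\dim\mathcal H=\infty$, $m\ge16$ and $0<\varepsilon<1/5$. Consider all compositions $T=P_{C_m}\cdots P_{C_1}$ of projections onto nonempty closed convex sets with $\mathrm{Fix}(T)\ne\emptyset$. The least worst-case number of projections with which a deterministic algorithm achieves (3) is, up to absolute constants,*

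$$\min\Big\{\frac m\varepsilon,\ \frac{m^{3/2}}{\sqrt\varepsilon}\Big\}.$$

*The lower bound holds already for affine subspaces with a common point.*

*Proof.* The upper bounds follow from Lemma 2.3 and from Theorem 3.1 with $\rho_i=1/m$ and $\vartheta_i=0$.

For the lower bound, we imitate reflections by many projections onto slowly turning lines. Let $k=\lfloor m/4\rfloor$, and let $n\ge2$ be even. Given orthonormal vectors $e_1,a_1,\dots,e_n,a_n$, write

$$\xi_j=\langle x,e_j\rangle,\qquad d_1=\xi_1-1,\qquad d_j=(\xi_j-\xi_{j-1})/\sqrt2\quad(j\ge2).$$

Call the pair of coordinates $(d_j,\langle x,a_j\rangle)$ the $j$th *link*. Assign to it a set $\Sigma_j$ of $k$ indices, taken from $\{1,\dots,2k\}$ for odd $j$ and from $\{2k+1,\dots,4k\}$ for even $j$. In increasing order, these indices constrain the link to the lines through the origin at angles $\pi l/(k-1)$, $l=0,\dots,k-1$.

Let $C_i$ be the affine subspace defined by all constraints of the index $i$. Every $C_i$ contains $\sum_je_j$, so $\mathrm{dist}(0,\mathrm{Fix}(T))\le\sqrt n$. Links of equal parity lie in orthogonal planes, so $P_{C_i}$ acts on them separately. The projections indexed by $\Sigma_j$ send a link $(d,b)$ to $(-(1-2\eta)d,0)$, where

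$$1-2\eta=\cos^{k-1}\frac\pi{k-1},\qquad0\le\eta\le\min\{1/2,\ 20/m\}.$$

Fix $x$. In the computation of $Tx$, link $j$ adds an amount $f_j$ to the $j$th coordinate and, if $j\ge2$, subtracts it from the preceding one. With $f_{n+1}=0$,

$$\frac{f_j}{1-\eta}=\begin{cases}2(1-\xi_1),&j=1,\\ \xi_{j-1}-\xi_j,&j\ge3\text{ odd},\\ \xi_{j-1}-\xi_j+f_{j-1}+f_{j+1},&j\text{ even}.\end{cases}$$

Put $r_j=\langle Tx-x,e_j\rangle=f_j-f_{j+1}$. Summing these equations, with weight $\frac12$ on the first, gives

$$1-\xi_n=\frac12\sum_{j=1}^n(-1)^jr_j+\frac\eta{1-\eta}\Big(\frac{f_1}2+\sum_{j=2}^nf_j\Big).$$

Since $|f_j|\le\sum_l|r_l|\le\sqrt n\,\|x-Tx\|$, every $x$ with $\xi_n=0$ satisfies

$$\|x-Tx\|\ge\frac{\sqrt n}{n/2+2\eta n^2}.\tag{19}$$

Suppose that an algorithm makes at most $nk$ calls. Add dummy calls if necessary, and divide the calls into $n$ phases of length $k$. In phase $j$, answer using only links $1,\dots,j-1$. After that phase, choose $\Sigma_j$ among the admissible indices not called during it. Choose $e_j,a_j$ orthonormal, and orthogonal to all earlier such vectors and to all queries so far. Choose $e_n$ orthogonal to the output as well.

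These answers agree with the final instance. An index called in phase $j$ does not belong to $\Sigma_j$, and every later link vanishes at the query point. Hence (19) holds for the output.

Let $n$ be the largest even integer not exceeding $\max\{2,\frac1{10}\min\{1/\varepsilon,\sqrt{m/\varepsilon}\}\}$. The bounds on $\eta$ give $n/2+2\eta n^2<1/\varepsilon$, so (3) fails. Therefore more than

$$nk\ge\frac m{100}\min\{1/\varepsilon,\sqrt{m/\varepsilon}\}$$

calls are necessary. □

## 4. Conclusion

For a composition of a fixed number of averaged mappings with known angles and a fixed point, each factor can be evaluated as rarely, in order of magnitude, as if it stood alone. In infinite dimension, this determines the optimal deterministic cost of all four ingredients of the SGEP at once. The same orders are compatible with strong convergence to the solution selected by an upper-level contraction. Cycles of projections can be computed at Nesterov's rate, and for deterministic methods the gain over Halpern's iteration begins when $\varepsilon$ is of order $1/m$. These results count operator evaluations only: the algorithm stores its history, and its constants are large and have not been optimized.

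## REFERENCES

[1] *Z. Allen-Zhu*, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Adv. Neural Inf. Process. Syst., **31**(2018).

[2] *S. Alwadani, H. H. Bauschke and X. Wang*, Attouch–Théra duality, generalized cycles, and gap vectors, SIAM J. Optim., **31**(2021), 1926-1946.

[3] *E. Asplund*, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math., **18**(1970), Part 1, 1-9.

[4] *A. Auslender and M. Teboulle*, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim., **16**(2006), 697-725.

[5] *W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel*, Accelerating smooth games by manipulating spectral shapes, Proc. AISTATS, 2020, arXiv:2001.00602.

[6] *J.-B. Baillon, P. L. Combettes and R. Cominetti*, There is no variational characterization of the cycles in the method of periodic projections, J. Funct. Anal., **262**(2012), 400-408.

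[7] *F. E. Browder*, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal., **24**(1967), 82-90.

[8] *L. Caffarelli and L. Silvestre*, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations, **32**(2007), 1245-1260.

[9] *L. C. Ceng, C. Y. Wang and J. C. Yao*, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res., **67**(2008), 375-390.

[10] *L. C. Ceng and J. C. Yao*, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, Nonlinear Anal., **72**(2010), 1922-1937.

[11] *L. C. Ceng, Z. Yao and T. C. Yin*, Inertial extragradient algorithms for solving generalized equilibria problems.

[12] *Y. Censor, A. Gibali and S. Reich*, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl., **148**(2011), 318-335.

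[13] *P. L. Combettes and S. A. Hirstoaga*, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal., **6**(2005), 117-136.

[14] *G. Lan and Y. Ouyang*, Mirror-prox sliding methods for solving a class of monotone variational inequalities, arXiv:2111.00996.

[15] *J. Lee, E. K. Ryu and C. Yun*, Nesterov acceleration with operator decomposition, arXiv:2604.11105.

[16] *L. Lessard, B. Recht and A. Packard*, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim., **26**(2016), 57-95.

[17] *F. Lieder*, On the convergence rate of the Halpern-iteration, Optim. Lett., **15**(2021), 405-418.

[18] *A. S. Nemirovsky*, Information-based complexity of linear operator equations, J. Complexity, **8**(1992), 153-175.

[19] *Yu. Nesterov*, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl., **27**(1983), 372-376.

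[20] *J. Park and E. K. Ryu*, Exact optimal accelerated complexity for fixed-point iterations, Proc. ICML, 2022.

[21] *G. Szegő*, Über einen Satz von A. Markoff, Math. Z., **23**(1925), 45-61.

[22] *B. Woodworth and N. Srebro*, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst., **29**(2016).

[23] *G. Zames and P. L. Falb*, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control, **6**(1968), 89-108.
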